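\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\QCFLP}{\mathrm{QCFLP}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\qto}[1]{\xrightarrow{#1}}
\newcommand{\cert}{\mathrm{cert}}

\title{Equivalence of Qualified Lazy Generators\\ with Polynomial Parameters Is Decidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{For Rational Certainty Degrees and Weights}
\titlerunning{Equivalence of Qualified Lazy Generators}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The scheme $\QCFLP(\D,\C)$ equips lazy functional logic programs with a qualification domain $\D$ and a constraint domain $\C$. We study semantic equivalence for its \emph{generator programs}. In these, each function has one unconditional rule without pattern matching, and builds a possibly infinite tree from lazy arguments and from data computed by total primitive operations. Recursion may be nested freely, and the functions compared need not recurse alike. We give a transformation, independent of $\C$, which reduces equality of the generated trees to the same question for programs without lazy arguments. For real data, polynomials with rational coefficients, and rational certainty degrees or weights, we then compute finitely many polynomial equations describing exactly the arguments on which two functions have the same qualified answers. The result uses the decidability of equivalence for deterministic pushdown automata, and extends both that theorem and its counterpart for polynomial automata. Agreement of certainty degrees up to a constant factor, in contrast, is undecidable.
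\end{abstract}

\section{Introduction}

Qualified logic programming \cite{RR08} attaches to each answer a value, such as a certainty degree or a weighted proof depth, which tells how good the answer is. Caballero, Rodr\'iguez-Artalejo and Romero-D\'iaz \cite{CRR09} combined this idea with the lazy functions and constraints of \cite{LRV07}. The outcome is the scheme $\QCFLP(\D,\C)$, where a rewriting logic derives statements $(e\to t)\sharp d$, read as ``$e$ has the partial value $t$ with qualification $d$''. Their implementation, like the later one in \cite{CRR14}, rests on a proof that a program transformation preserves the derivable statements.

We ask whether preservation of semantics can be checked by an algorithm. For the whole language it cannot, since the language is Turing complete. We consider \emph{generator programs}, in which every function has one unconditional rule and does no pattern matching. They retain nested recursion, lazy infinite structures, primitive operations on data parameters, and attenuation factors. Our results are the following.
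\begin{enumerate}
\item \emph{Lazy arguments can be eliminated from the comparison of values, uniformly in $\C$} (Theorem~\ref{thm:transfer}). From two generators we compute two generators without lazy arguments. Under every interpretation of the primitives as total operations, the first two produce the same tree iff the last two do.
\item \emph{Equivalence is a computable primitive constraint over the reals} (Theorem~\ref{thm:main}). Let the primitives be $+,-,\times$ and rational constants, and let the factors be rational certainty degrees or rational weights. Then the arguments on which two generators have the same qualified answers are the solutions of a computable finite set of polynomial equations.
\item \emph{Natural relaxations are undecidable} (Theorem~\ref{thm:limits}). This holds for equality of certainty degrees up to a constant factor, for their one-sided comparison, and for equivalence in the presence of one non-deterministic choice.
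\end{enumerate}

Two extreme cases of the second result are well known. Generators without data and factors are first-order recursion schemes. Their equivalence problem is that of deterministic pushdown automata \cite{Cou83}, solved by S\'enizergues \cite{Sen01}, who also treated pushdown transducers with outputs in certain groups \cite{Sen99,Sen01}. Unattenuated generators with real data but no lazy arguments are polynomial automata, whose equivalence is decided by means of Hilbert's basis theorem \cite{MS04,BDSW17}. That method has been applied to a single recursive program \cite{MPS06}, and to two transducers that recurse over the same input tree \cite{SMK18}. It needs a common recursion, which two generators in general lack. We know of no earlier result covering both extremes. Qualification is a further obstacle. It measures the \emph{largest} weighted call depth reached so far, so equivalent programs need not have equal depths at each moment, as is assumed for synchronized pushdown automata \cite{NS07}. At higher orders, equivalence is undecidable even without data and factors \cite{XS26}.

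The tools of Section~\ref{sec:reduce}, namely balancing, pivots, stairs and the elimination of variables by cyclic terms, come from Jan\v{c}ar's version \cite{Jan10,Jan21} of the proofs by S\'enizergues and Stirling \cite{Sti01}. We prove the forms that we need. What we add is that these tools can be steered by the control structure alone, while data and qualifications are carried along. For data, this yields a finite program whose states are proof obligations. For qualifications, a synchronization lemma turns it into a bound on the thresholds that must be tested.

\begin{figure}[ht]
\small
\begin{verbatim}
%% The way back is remembered in a lazy argument:
top(N)      -->    zoom(N, top(N-1))
zoom(N,Up)  -->    page(N*N, enter(N+1, zoom(N,Up)), Up)
enter(N,Up) -0.9-> zoom(N,Up)

%% The way back is recomputed:
walk(S,D)   -->    page(S, step(S+D,D+2), walk(S-D+2,D-2))
step(S,D)   -0.9-> walk(S,D)
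\end{verbatim}
\caption{Two generators of an infinite tree of pages}\label{fig:example}
\end{figure}

Figure~\ref{fig:example} gives a small example, where rules without an explicit factor have factor $1$. Each page shows a number and has two links, forward and back. The calls \texttt{top(N)} and \texttt{walk(S,D)} generate the same tree exactly when $S=N^2$ and $D=2N+1$, although only the first builds up nested calls. They are nevertheless inequivalent as qualified programs. The page reached by going forward, back and forward has certainty $0.9$ in the first and $0.81$ in the second.

Section~\ref{sec:programs} defines generator programs and turns them into grammars. Section~\ref{sec:reduce} shows how to reduce a comparison to one of bounded size. Section~\ref{sec:equiv} applies this to values and to qualifications, Section~\ref{sec:limits} contains the negative results, and Section~\ref{sec:concl} concludes.

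\section{Qualified Generator Programs}\label{sec:programs}

\subsection{Programs and their Semantics}

From the constraint domain $\C$ we use the set of basic values and some primitive functions, which we assume to be total operations on that set. \emph{Data expressions} $s$ are built from data variables and these operations, constants included. In the domain $\R$ the basic values are the reals, and we use $+,-,\times$ and rational constants.

\begin{definition}[Generator Programs]
A \emph{generator program} is a finite program with exactly one rule $f(\bar X;\bar Y)\qto{\alpha_f} r_f$ for each defined function $f$. Here $\bar X$ are the \emph{data parameters} and $\bar Y$ the \emph{lazy parameters}. They are distinct variables and include all variables of $r_f$, whose syntax is
\[ r ::= Y \mid c(\bar s;\bar r) \mid g(\bar s;\bar r) \]
with $c$ a constructor and $g$ a defined function. An \emph{entry function} is one without lazy parameters. The program is \emph{iterative} if all its functions are entry functions.
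\end{definition}

Two programs can be merged after renaming, so we compare two entry functions $f,g$ of one program, with the same data parameters.

\begin{definition}[Equivalence]
Let $\bar a$ be a tuple of basic values. The calls $f(\bar a)$ and $g(\bar a)$ are \emph{equivalent} if, for all $t$ and $d$, the logic of \cite[Fig.~3]{CRR09} derives $(f(\bar a)\to t)\sharp d$ from no constraints iff it derives $(g(\bar a)\to t)\sharp d$. They have \emph{the same values} if they are equivalent once every factor is replaced by the top element of $\D$.
\end{definition}

The second notion does not depend on $\D$. For the first we use the domains of \cite{RR08}: certainty degrees $\U=([0,1],\le,\times)$ and weights $\W=([0,\infty],\ge,+)$. They are isomorphic through $-\log$, and we use the additive notation of $\W$ until Section~\ref{sec:limits}. So the factors are non-negative reals, and they are all rational or all logarithms of rationals. In both cases their rational linear combinations can be compared effectively. Let $\Lambda$ be the additive monoid they generate. Every bounded interval contains only finitely many elements of $\Lambda$.

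In this notation, the inference rule for defined functions derives $(f(\bar e)\to t)\sharp b$ from $(e_i\to t_i)\sharp b_i$ and $(r_f[\bar t\,]\to t)\sharp b'$, provided that $b\ge b_i$ for all $i$ and $b\ge\alpha_f+b'$. Thus $b$ is a budget, which is charged for the body of a rule and not for the arguments.

Accordingly, we consider possibly infinite trees. A node is labelled by $\bot$, by a lazy variable, or by a constructor with a tuple of basic values, and its children are its lazy arguments. For $b\in\mathbb{R}\cup\{\infty\}$, let $\sem f_b(\bar a)$ be the least solution of
\begin{align*}
\sem f_b(\bar a)&=\sem{r_f[\bar a/\bar X]}_{b-\alpha_f}\ \text{ if } b\ge\alpha_f, \qquad \sem f_b(\bar a)=\bot\ \text{ otherwise},\\
\sem Y_b&=Y,\qquad \sem{c(\bar s;\bar r)}_b=c(\bar s;\sem{\bar r}_b),\qquad
\sem{g(\bar s;\bar r)}_b=\sem g_b(\bar s)\,[\sem{\bar r}_b/\bar Y],
\end{align*}
where ground data expressions stand for their values and $\sqsubseteq$, the information ordering, is the order used. The \emph{shape} of a tree is obtained by erasing its data. A \emph{position} is a word of child indices leading to a label other than $\bot$. A \emph{path} is a finite or infinite word all of whose finite prefixes are positions.

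\begin{lemma}[Tree Semantics]\label{lem:sem}
The calls $f(\bar a)$ and $g(\bar a)$ have the same values iff $\sem f_\infty(\bar a)=\sem g_\infty(\bar a)$. They are equivalent iff, in addition, $\sem f_b$ and $\sem g_b$ have the same shape for all $b\in[0,\infty)$.
\end{lemma}
\begin{proof}
We claim that $(e\to t)\sharp b$ is derivable iff $t\sqsubseteq\sem e_b$. Primitives are monotonic, so derivations may be assumed to pass data arguments fully evaluated. The forward implication is then an induction on derivations. It uses that $\sem e_b$ grows with $b$, and that a partial value denotes itself at every budget. The converse is an induction on the stages of the least solution and, within a stage, on $e$. For a call, the finite tree $t$ needs only finite approximations $t_i$ of the arguments, and these supply the premises of the inference rule.

Induction on stages also shows that $\sem e_b$ arises from $\sem e_\infty$ by replacing subtrees with $\bot$, at places that do not depend on the data, and that each position survives when $b$ is large. The lemma follows. \qed
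\end{proof}

We use the following theorem as a black box.

\begin{theorem}[S\'enizergues \cite{Sen01}, with Courcelle \cite{Cou83}]\label{thm:sen}
For entry functions $f,g$ of a generator program without data, it is decidable whether $\sem f_\infty=\sem g_\infty$.
\end{theorem}

\subsection{From Programs to Grammars}

We may assume that constructors occur only in rules $f_c(\bar X;\bar Y)\qto{0}c(\bar X;\bar Y)$. The root of $\sem f_\infty$ is $\bot$, a parameter or a constructor. Which case holds, and which parameters occur in $\sem f_\infty$, can be found by finite fixpoint computations that ignore the data.

A \emph{nonterminal} $A$ consists of a function $f$ whose tree has a constructor at the root, and a set of lazy parameters that occur in this tree. We rename these parameters $x_1,\dots,x_m$, and obtain $\sem A_b$ from $\sem f_b$ by replacing the others with $\bot$.

A \emph{term} is either $\bot$ or a finite rooted graph, possibly cyclic, whose nodes are variables or have the form $A^{h,\bar s}(T_1,\dots,T_m)$. Here $h$ is a number, the \emph{height} of the node, and $\bar s$ is a tuple of data expressions. Terms with the same unfolding are equal, and a term is \emph{finite} if its unfolding is. Every term has finitely many subterms. Erasing heights and data from the graph gives its \emph{skeleton}.

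A \emph{setting} $\kappa=(n,\eta)$ consists of a budget $n$ and an interpretation $\eta$ of the primitives and data variables. A variable denotes itself, as does $\bot$, and
\[ \sem{A^{h,\bar s}(T_1,\dots,T_m)}_\kappa=\sem A_{n-h}(\bar s\eta)\,[\sem{T_1}_\kappa/x_1,\dots,\sem{T_m}_\kappa/x_m]. \]
This also determines the tree of a cyclic term, because no $\sem A_b$ is a variable. The \emph{plain} setting has $n=\infty$ and a single basic value. Two terms \emph{match} if they have the same plain tree. This depends only on their skeletons. It is decidable by Theorem~\ref{thm:sen}: treat variables as constructors and add an entry function for each node.

\begin{lemma}[Grammar Rules]\label{lem:rules}
One can compute a number $c_0\ge1$ and, for every nonterminal $A$, a constructor $c$, data expressions $\bar s$ and finite terms $E_{A,1},\dots,E_{A,k}$ over $\bar X$ and $x_1,\dots,x_m$, such that for all data
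\begin{equation}\label{eq:rule}
\sem A_b\sqsubseteq c(\bar s;\sem{E_{A,1}}_b,\dots,\sem{E_{A,k}}_b),\qquad\text{with equality if } b\ge c_0.
\end{equation}
All heights in $E_{A,a}$ belong to $\Lambda\cap[0,c_0]$, and those below a node of height $h$ belong to $h-\Lambda$.
\end{lemma}
\begin{proof}
Start from $f(\bar X;\bar Y)$, marked with height $0$, and unfold the call at the root until a constructor appears. When a call to $g$ of height $h$ is unfolded, the calls in $r_g$ get height $h+\alpha_g$, and the arguments keep their heights. This maintains the condition on heights below a node.

Then convert the arguments of the constructor into terms, bottom up. Parameters not retained by $A$ become $\bot$, and so do calls to functions whose tree is $\bot$. A call to a function whose tree is a parameter is replaced by the corresponding argument. Any other call becomes a node, retaining the arguments that are not $\bot$ and whose parameters occur in its tree. Each of these finitely many operations preserves the denotation for all budgets above a computable bound, and can only enlarge it for the others. \qed
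\end{proof}

For $T=A^{h,\bar s}(T_1,\dots,T_m)$, the \emph{expansion} $T\cdot a$ is $E_{A,a}$ with its heights raised by $h$, with $\bar s$ in place of $\bar X$ and with $T_j$ in place of $x_j$. If $T$ is $\bot$ or a variable, or if there is no $E_{A,a}$, we put $T\cdot a=\bot$. The notation extends to words. A setting is \emph{ample} for a construction if $n\ge h+c_0$ for each height $h$ in any term which that construction handles, intermediate ones included. Settings with $n=\infty$ are always ample. By \eqref{eq:rule}, in an ample setting $\sem{T\cdot w}$ is the subtree of $\sem T$ at $w$, understood as $\bot$ if there is none.

Since $x_j$ occurs in $\sem A_\infty$, we can fix a \emph{sink word} $v_{A,j}$ with $A(\bar x)\cdot v_{A,j}=x_j$. Let $M\ge1$ exceed the lengths of all sink words, let $D$ exceed the depths of all terms $A(\bar x)\cdot u$ with $|u|=M$, and put $K=(D+2)M$.

\section{A Generic Reduction of Comparisons}\label{sec:reduce}

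In this section we replace a pair of terms by a pair of bounded size, in which any difference shows up earlier. Every choice depends on skeletons only, so that one reduction serves all ample settings.

\subsection{Levels and Witnesses}

In a given setting, the \emph{level} $\delta(T,U)$ is the least length of a word at which the trees of $T$ and $U$ have different labels, or $\infty$ if they are equal. Such a word of least length is a \emph{witness}. Clearly $\delta(T,V)\ge\min(\delta(T,U),\delta(U,V))$. For a variable $y$ and a term $H\neq y$, let $H^{y}$ be obtained by redirecting to the root of $H$ all edges that lead to $y$.

\begin{lemma}[Properties of Levels]\label{lem:levels}
In every ample setting:
\begin{enumerate}
\item $\delta(E\tau,E\tau')\ge\min_y\delta(y\tau,y\tau')$.
\item $\delta(y\tau,H^{y}\tau)\ge\delta(y\tau,H\tau)$.
\item If $E$ and $F$ match, and $y\tau\ne\bot$ for their variables $y$, then $(E,F)$ and $(E\tau,F\tau)$ have the same level and the same witnesses.
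\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 is immediate, and so is item 2 when $H$ is a variable. Otherwise let $H_0=y$ and $H_{k+1}=H[H_k/y]$. By item 1 and induction, $\delta(y\tau,H_k\tau)\ge\delta(y\tau,H\tau)$. Since $\delta(H_k\tau,H^y\tau)\ge k$, item 2 follows.

In item 3, both trees are prunings of trees of the same shape. So a first difference opposes two data tuples, or $\bot$ and a constructor, or $\bot$ and a variable $y$. It survives the substitution, because $\sem{y\tau}\neq\bot$. Conversely, each difference between the instances lies at or below a difference between $\sem E$ and $\sem F$. \qed
\end{proof}

\begin{definition}[Tracking]
A pair of terms $P'$ \emph{tracks} a pair $P$ along a word $w$ if, in every ample setting, $\delta(P')\ge\delta(P)-|w|$, and $w'$ is a witness of $P'$ whenever $ww'$ is a witness of $P$.
\end{definition}

A pair that tracks a matching pair is matching. We shall use two rules, both immediate from the definitions.
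\begin{itemize}
\item[(T1)] If $(T,U)$ tracks $P$ along $w$, then $(T\cdot u,U\cdot u)$ tracks $P$ along $wu$.
\item[(T2)] Tracking along $w$ is preserved when a side $T$ is replaced by a term $T'$ such that $\delta(T,T')\ge\delta(P)-|w|+1$ in every ample setting.
\end{itemize}

\subsection{Plays, Pivots and Stairs}

Let $P$ be a matching pair and $\xi$ a path of its plain tree. The \emph{play} from $P$ along $\xi$ is a sequence of pairs, indexed by the number of letters read, which we call the \emph{time}. It stops when fewer than $M$ letters remain.

Let $(T,U)$ be the current pair and $u$ the next $M$ letters. The side $T=A^{h,\bar s}(T_1,\dots,T_m)$ \emph{persists} if no prefix of $u$ takes $A(\bar x)$ to a variable. To \emph{balance} this side is to read $u$ and pass to the \emph{balanced pair}
\begin{equation}\label{eq:bal}
\bigl(\,(A^{h,\bar s}(\bar x)\cdot u)\,[U\cdot v_{A,1}/x_1,\dots,U\cdot v_{A,m}/x_m],\ \ U\cdot u\,\bigr).
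\end{equation}
The term $U$ is its \emph{pivot}. Note that $U\cdot v_{A,j}$ matches $T_j$, so it is not $\bot$. The other side is treated symmetrically. After one side has been balanced, the opposite side is \emph{locked} for the next $DM$ letters. The play balances a persisting unlocked side whenever there is one, the left one if there are two. Otherwise it reads one letter $a$ and passes to $(T\cdot a,U\cdot a)$.

A \emph{step} from a term is an expansion, or a \emph{descent} to a subterm at any depth, the term itself included.

\begin{lemma}[Properties of Plays]\label{lem:play}
\begin{enumerate}
\item The pair at time $t$ tracks $P$ along the first $t$ letters of $\xi$.
\item Each side of each pair is at most $K$ steps from the same side of the latest balanced pair, or of $P$ if there is none.
\item Each pivot is at most $K$ steps from the previous pivot, or from a side of $P$ if there is none.
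\end{enumerate}
\end{lemma}
\begin{proof}
[\emph{1.}] Reading a letter is covered by (T1). For a balancing at time $t$ we have $\delta(T_j,U\cdot v_{A,j})\ge\delta(P)-t-M+1$. So (T1), Lemma~\ref{lem:levels}(1) and (T2) apply.

[\emph{2.}] A side that does not persist passes to a child of its root within $M$ letters. Hence, if it fails to persist throughout the reading of $t$ letters, the total effect is a descent to depth at least $\lfloor t/M\rfloor$, followed by fewer than $M$ expansions. Between balancings this applies to the side last balanced, and to the other side once its lock has expired. Before the first balancing it applies to both.

[\emph{3.}] For the first pivot use item 2. Now let \eqref{eq:bal} be a balanced pair. If the left side is balanced next, the new pivot is at most $DM+M$ steps from $U\cdot u$. If the right side is balanced next, at least $DM$ letters have been read. The left side has then descended to depth at least $D$, that is, into some $U\cdot v_{A,j}$. So the new pivot is at most $2M$ steps from $U$. \qed
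\end{proof}

Adding trivial descents, we obtain the \emph{pivot sequence} $V_0,V_1,\dots$. It starts at a side of $P$, proceeds by steps, and has the successive pivots at indices $K,2K,\dots$.

Consider such a sequence, possibly extended by a final descent, in which no term occurs infinitely often. Its \emph{stairs} $i_0<i_1<\cdots$ are defined as follows. The index $i_0$ is the last one at which the term is a subterm of $V_0$. If $i_k$ is not the final index, $i_{k+1}$ is the last one at which the term is a subterm of $V_{i_k+1}$. No term after $V_{i_k}$ is a subterm of it. Therefore the step from $V_{i_k}$ is an expansion, and this expansion creates the root of $V_{i_{k+1}}$.

\begin{lemma}[Stairs]\label{lem:stairs}
Write $V_{i_k}=A^{h,\bar s}(\bar x)\sigma$. The first pivots after the indices $i_{k+jK}$, for $j=0,1,\dots$ and as far as they exist, belong to distinct balancings. They have the form $G_j\sigma$, where $G_j$ is not a variable and is at most $(2j+1)K$ steps from $A^{h,\bar s}(\bar x)$. Every later term is $G\sigma$ for a non-variable $G$ obtained from $G_j$ by steps.
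\end{lemma}
\begin{proof}
Let $G$ be a non-variable term. A step from $G\sigma$ leads either to a subterm of some $x\sigma$, or to $G'\sigma$ with $G'$ a non-variable term one step from $G$. Terms of the first kind do not occur after index $i_k$. Now each stair is two steps from the preceding one, and the next pivot is at most $K$ steps further. The indices $i_{k+jK}$ are at least $K$ apart, so the balancings are distinct. \qed
\end{proof}

\subsection{Eliminating Variables}

Let $m\ge2$ bound the arities of nonterminals. Let $\mathcal Y$ be the finite set of variables $x_{i,v}$ with $1\le i\le m$ and $|v|\le M$, where $x_{i,\varepsilon}=x_i$. Given $\sigma$, put $x_{i,v}\tau=(x_i\sigma)\cdot v$. Let $G*v$ be computed like $G\cdot v$, except that $x_{i,v}*a=x_{i,va}$. Then $(G\sigma)\cdot v=(G*v)\tau$ for $|v|\le M$. So a balanced pair with pivot $G\sigma$ is, up to the order of its sides, the instance under $\tau$ of
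\begin{equation}\label{eq:head}
\bigl(\,(B^{h',\bar s'}(\bar x)\cdot u)\,[G*v_{B,1}/x_1,\ G*v_{B,2}/x_2,\dots],\ \ G*u\,\bigr),
\end{equation}
where $B^{h',\bar s'}$ is the root of the side being balanced.

Let $\mathcal S_j$ consist of the pair $(x_1,x_2)$ and of the skeletons, drawn as trees and in either order, of all pairs \eqref{eq:head} with $G$ at most $(2j+1)K$ steps from some $A(\bar x)$. These sets are finite and computable, and they depend only on the grammar.

\begin{definition}[Controlled Sequences]
A sequence $(E_j,F_j)_{j=0,1,\dots}$ of pairs with skeletons in $\mathcal S_j$ is a \emph{controlled sequence} of a play if there are times $0<t_0<t_1<\cdots$ and one substitution $\tau$ such that the pair at time $t_j$ is $(E_j\tau,F_j\tau)$.
\end{definition}

The pairs of a play at positive times contain no $\bot$, so $y\tau\ne\bot$ for each variable $y$ in a controlled sequence.

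\begin{proposition}[Reduction]\label{prop:reduce}
There are a computable number $R$ and a procedure with the following property. Given a controlled sequence $(E_j,F_j)_{j\le R}$ of a play from $P$ along $\xi$, the procedure returns a matching pair that tracks $P$ along a non-empty prefix of $\xi$. It does not consult $\tau$, its choices depend only on skeletons, and it commutes with raising all heights by a constant. In particular, the skeletons of its results lie in a computable finite set $\mathcal B$ of matching pairs which depends only on the grammar.
\end{proposition}
\begin{proof}
Let $(E_i,F_i)$ be the first remaining pair. If it matches, return it. Otherwise find the first word $v$, by length and then lexicographically, at which its plain trees differ. If one of $E_i\cdot v$, $F_i\cdot v$ is a variable $y$ and the other is a term $H\ne\bot$, discard the pairs with index at most $i+|v|$, substitute $H^y$ for $y$ in the others, and repeat. In any other case, abort.

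Each round removes a variable of $\mathcal Y$ for good. So on every infinite sequence in $\prod_j\mathcal S_j$ the procedure stops after inspecting finitely many entries. By K\"onig's lemma there is a uniform bound $R$ on the indices inspected. It can be found by trying all sequences of increasing lengths, and this also yields $\mathcal B$.

For a controlled sequence we show the following invariant: for each remaining index $j$, the pair $(E_j\tau,F_j\tau)$ tracks $P$ along the first $t_j$ letters. Initially this is Lemma~\ref{lem:play}(1). Consider a round. The instances $E_i\tau$ and $F_i\tau$ match, and no proper prefix of $v$ leads to a variable. So the difference at $v$ involves a variable $y$, and $H\neq\bot$ since $H\tau$ matches $y\tau$. Thus the procedure does not abort. By Lemma~\ref{lem:levels}(2), for $j>i+|v|$,
\[ \delta(y\tau,H^y\tau)\ \ge\ \delta(y\tau,H\tau)\ \ge\ \delta(P)-t_i-|v|\ \ge\ \delta(P)-t_j+1. \]
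Lemma~\ref{lem:levels}(1) and (T2) restore the invariant. Finally, Lemma~\ref{lem:levels}(3) removes $\tau$ from the pair returned. \qed
\end{proof}

\section{Equivalence by Program Transformation}\label{sec:equiv}

\subsection{Comparing Values}

In this subsection the budget is $\infty$, and heights are erased.

\begin{lemma}[Existence of Controlled Sequences]\label{lem:exist}
For each matching pair $P$ one can compute $L$ such that the play from $P$ along any path of length $L$ has a controlled sequence of length $R+1$.
\end{lemma}
\begin{proof}
We first show that the play along an infinite path has an infinite controlled sequence. Recall that only finitely many terms lie within $K$ steps of a given one. There are three cases.
\begin{itemize}
\item There are finitely many balancings. By Lemma~\ref{lem:play}(2), some pair recurs infinitely often. Write it as $(x_1\tau,x_2\tau)$.
\item Some term occurs infinitely often in the pivot sequence. Then some pivot $A^{\bar s}(\bar x)\sigma$ recurs infinitely often. Use \eqref{eq:head} with $G=A^{\bar s}(\bar x)$. The data $\bar s'$ may vary, which the definition allows.
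\item Otherwise there are infinitely many stairs. Use Lemma~\ref{lem:stairs} and \eqref{eq:head}.
\end{itemize}
The play along a path extends the plays along its prefixes, so $L$ exists by K\"onig's lemma. It can be found by search. Indeed, a choice of times and skeletons determines the data and $\tau$, and equality of terms is decidable. \qed
\end{proof}

\begin{theorem}[Elimination of Lazy Parameters]\label{thm:transfer}
From entry functions $f,g$ of a generator program one can compute entry functions $f',g'$ of an iterative generator program with the following property. For every interpretation of the primitives as total operations, and every tuple $\bar a$, the calls $f(\bar a)$ and $g(\bar a)$ have the same values iff $f'(\bar a)$ and $g'(\bar a)$ do.
\end{theorem}
\begin{proof}
If the shapes of $\sem f_\infty$ and $\sem g_\infty$ differ, let $f',g'$ return different constants. If both are $\bot$, let them return the same constant. Otherwise $f$ and $g$ are nonterminals of arity $0$, and $(f^{\bar X},g^{\bar X})$ is a matching pair.

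Let $\mathcal O$ consist of this initial pair and of one pair for each skeleton in $\mathcal B$, obtained by filling all its data places with distinct variables. Let $\bar Z_P$ list the data variables of $P\in\mathcal O$. For each $P$, take $L$ from Lemma~\ref{lem:exist} and compute the following.
\begin{itemize}
\item The tuples $\bar p_P$ and $\bar q_P$ of data expressions at the positions of length at most $L$, on the left and on the right side of $P$. They are obtained by expansions.
\item For each path $w$ of length $L$, the result of Proposition~\ref{prop:reduce} on a controlled sequence of the play along $w$. It has the form $P_w[\bar s_w/\bar Z_{P_w}]$, where $P_w\in\mathcal O$ and $\bar s_w$ are data expressions over $\bar Z_P$.
\end{itemize}
Using a new constructor $c_P$ with one lazy argument for each $w$, define
\[ f_P(\bar Z_P)\to c_P\bigl(\bar p_P;\,(f_{P_w}(\bar s_w))_w\bigr),\qquad
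   g_P(\bar Z_P)\to c_P\bigl(\bar q_P;\,(g_{P_w}(\bar s_w))_w\bigr). \]
Let $f',g'$ be the functions of the initial pair. The two programs make corresponding calls with equal arguments. Fix an interpretation and $\bar a$, and call $(P,\bar z)$ \emph{reachable} if $f_P(\bar z)$ is called in the unfolding of $f'(\bar a)$. Then $f'(\bar a)$ and $g'(\bar a)$ have the same values iff $\bar p_P(\bar z)=\bar q_P(\bar z)$ for every reachable $(P,\bar z)$.

\smallskip\noindent[$\Rightarrow$] Suppose that the initial pair has level $\infty$. By tracking, so has every reachable pair, and all the equations hold.

\smallskip\noindent[$\Leftarrow$] Suppose that the equations hold and that the initial pair has finite level. Choose a reachable $(P,\bar z)$ of least level. Its sides match and $\bar p_P(\bar z)=\bar q_P(\bar z)$, so this level exceeds $L$. Let $w$ consist of the first $L$ letters of a witness. By tracking, the reachable pair $(P_w,\bar s_w(\bar z))$ has a strictly smaller level. This is a contradiction. \qed
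\end{proof}

\begin{corollary}
For every constraint domain with total primitives, equality of values is decidable for generator programs iff it is decidable for iterative ones.
\end{corollary}

\subsection{Comparing Qualifications}

By Lemma~\ref{lem:sem}, it remains to compare shapes at all finite budgets. We therefore erase data and keep heights, so that a setting is just a budget. Theorem~\ref{thm:transfer} does not help here, since heights are not output. They can be observed only through the largest height met along a path.

Draw an edge of weight $h$ from $A$ to $B$ whenever $B^h$ occurs in some $E_{A,a}$. Call $A$ \emph{rising} if it reaches a cycle of positive weight, and \emph{flat} otherwise. Flat nodes create only flat nodes, of bounded relative height. So by \eqref{eq:rule}, $\sem A_b=\sem A_\infty$ for flat $A$ and all $b$ above a computable bound. From now on every flat node has height $-\infty$. After enlarging $c_0$, relation \eqref{eq:rule} still holds.

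Every node of a term can be brought to the root by reading sink words. Thus for each rising $A$ we can fix a path $\xi_A=vu^\omega$ and a rising $A'$ such that
\begin{equation}\label{eq:lasso}
A^0(\bar x)\cdot v=A'^{\,h}(\dots),\qquad A'^{\,0}(\bar x)\cdot u=A'^{\,\gamma}(\dots),
\end{equation}
with $\gamma>0$. For a position $w$ of the plain tree of $T$, let $\mu(T,w)$ be the least budget, possibly $-\infty$, at which $w$ is a position of $\sem T$. We write $\mu(A,w)$ for $\mu(A^0(\bar x),w)$, and $\xi[k]$ for the prefix of $\xi$ of length $k$.

\begin{lemma}[Linear Growth]\label{lem:growth}
Let $\xi$ be an ultimately periodic infinite word. Put $m(k)=\mu(A,\xi[k])$ whenever $\xi[k]$ is a position of $\sem A_\infty$. One can compute either a bound on $m$, or a \emph{rate} $\rho>0$ and a finite set containing $m(k)-\rho k$ for all $k\ge0$. The latter happens if $A$ is rising and $\xi=\xi_A$.
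\end{lemma}
\begin{proof}
Follow $\xi$ from $A^0(\bar x)$. If this leads to $\bot$ or to a variable, $m$ has finitely many values. Otherwise, infinitely often the current root is never left for one of its children, since a finite term has no infinite descent. Two such moments have the same root nonterminal and the same remaining suffix of $\xi$. So by simulation we find $\xi=vu^\omega$ satisfying \eqref{eq:lasso}, except that $A'$ may be flat or $\gamma$ may be $0$. In those cases the heights along the run are bounded, and so is $m$ by \eqref{eq:rule}.

Let $\gamma>0$. For each prefix $w$ of $u^\omega$, relation \eqref{eq:rule} gives
\[ \mu(A',uw)\ge\gamma+\mu(A',w),\qquad \mu(A,vw)\ge h+\mu(A',w). \]
Each inequality is an equality once its right side is at least $c_0(|u|+|v|+1)$. Hence $m(k+|u|)=m(k)+\gamma$ from a computable $k$ on, and $\rho=\gamma/|u|$. \qed
\end{proof}

Apply the lemma to the finitely many pairs formed by a nonterminal and a suffix of some $\xi_A$. Add the resulting rates to the generators of $\Lambda$. Bounded subsets of $\Lambda$ are still finite.

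\begin{lemma}[Synchronization]\label{lem:sync}
One can compute a number $c_1$ and a finite set $Z\subseteq[-c_1,c_1]$ with the following property. Let $T,U$ be finite matching terms with all heights at most $N-c_1$, and suppose that $\sem T_n=\sem U_n$ for all $n\in[N,N+c_1]$. If the root of $T$ has finite height $h$, then $U$ has a node of finite height $h'$ with $h\in h'+Z-\Lambda$. In particular, $h\le h'+c_1$.
\end{lemma}
\begin{proof}
In the applications of Lemma~\ref{lem:growth} just made, let $e$ bound all bounded functions $m$ and all values $|m(k)-\rho k|$. We shall take $c_1\ge2e$.

Let $A$ be the root nonterminal of $T$ and $\xi=\xi_A$. Then $\mu(T,\xi[k])=h+m(k)$, where $m$ has a rate $\rho$. The word $\xi$ is also a path of the plain tree of $U$. As $U$ is finite, after some number $k_1$ of letters $\xi$ enters a node $B^{h'}$ of $U$ which it never leaves for a child. A budget of $N$ suffices for crossing the ancestors of that node. So $\mu(U,\xi[k])\le N$ for $k<k_1$, while for $k\ge k_1$
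\[ \max\bigl(N,\mu(U,\xi[k])\bigr)=\max\bigl(N,h'+m'(k-k_1)\bigr), \]
where $m'$ belongs to $B$ and a suffix of $\xi$. Whenever $N<h+m(k)\le N+c_1$, the hypothesis therefore gives $k\ge k_1$ and
\[ h+m(k)=h'+m'(k-k_1). \]
This covers all $k$ with $N+e<h+\rho k\le N+c_1-e$. For large $c_1$ such $k$ exist. Then $h'$ is finite and $m'$ exceeds $e$, so $m'$ has a rate $\rho'$. Two such values $k<k'$ satisfy $|\rho-\rho'|(k'-k)\le4e$. There are finitely many rates, so a sufficiently large computable $c_1$ forces $\rho=\rho'$. Then $h-h'+\rho k_1$ is the difference of two members of the finite sets from Lemma~\ref{lem:growth}. Let $Z$ consist of these differences. \qed
\end{proof}

\begin{proposition}[Finitely Many Budgets Suffice]\label{prop:cutoff}
Let $f,g$ be entry functions without data such that $\sem f_\infty=\sem g_\infty$. One can compute $n_0$ such that, if $\sem f_n=\sem g_n$ for all $n\le n_0$, then this holds for all $n$.
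\end{proposition}
\begin{proof}
We may assume that the common tree is not $\bot$. Let $P$ be the pair of one-node terms for $f$ and $g$, of height $0$ if rising. Below we fix a computable height $H$, then a computable $N\ge H$, and put $n_0=N+H+c_1$.

The trees at budget $n\ge 0$ depend only on the largest element of $\Lambda$ not exceeding $n$. So if the claim fails, there is a least budget $n^*>n_0$ at which they differ. Write $T\approx U$ if $T$ and $U$ match and have equal trees at all budgets in $[N,n^*)$. This relation is a congruence. Our choice of $N$ will make every budget $n\ge N$ ample, and will meet the height condition of Lemma~\ref{lem:sync} at each use.

Play from $P$ along a witness for the budget $n^*$, and stop at the first pair containing a height above $H$. This does happen. As long as all heights are at most $H$, both sides agree with their common plain tree down to depth $M$, so more than $M$ letters of the witness remain. All terms in the play are finite, and by tracking all its pairs satisfy $T\approx U$.

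\smallskip\noindent[\emph{1.}] (\emph{Two invariants}.)
\begin{itemize}
\item[(I1)] In the pivot sequence, the finite heights below a node of finite height $h$ belong to $h-\Lambda$.
\item[(I2)] In the play, each child of a node of finite height $h$ is related by $\approx$ to a finite term whose heights are at most $h$.
\end{itemize}
Both hold initially and are preserved by descents. They are preserved by expansions because of the last sentence of Lemma~\ref{lem:rules}, and because flat nodes create only flat nodes. A balancing replaces the subterms $T_j$ of $T\cdot u$ by terms $U\cdot v_{A,j}\approx T_j$ which themselves satisfy (I2), so it preserves (I2).

\smallskip\noindent[\emph{2.}] (\emph{The pivots rise}.) Put $c_2=(K+M)c_0+c_1$ and assume $H>c_2$. A step raises the greatest height by at most $c_0$. So by Lemma~\ref{lem:play}(2) there is a balancing, and the last balanced pair contains a height above $H-Kc_0$. By Lemma~\ref{lem:sync}, the root of the side being balanced is flat or at most $c_1$ higher than some node of the pivot. In view of \eqref{eq:bal}, the last pivot has a node of height at least $H-c_2$.

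Extend the pivot sequence by a descent to that node, and let $i_0<\dots<i_r$ be the stairs. Each stair root creates the next, and the last is rising, so all are rising. Their heights satisfy
\[ h_0=0,\qquad 0\le h_{k+1}-h_k\le c_0,\qquad H-c_2\le h_r\le H. \]

\smallskip\noindent[\emph{3.}] (\emph{Finitely many relative heights}.) Let $k<r-RK$. Lemma~\ref{lem:stairs} gives pivots $G_j\sigma$ for $j\le R$, and \eqref{eq:head} gives a controlled sequence. We claim that, once lowered by $h_k$, this sequence belongs to a computable finite set independent of $H$.

For the terms $G_j$ this follows from Lemma~\ref{lem:stairs}. It remains to consider the root height $h'$ of the side $T\approx G_j\sigma$ being balanced, when $h'$ is finite. By (I1), the finite heights in $\sigma$ belong to $h_k-\Lambda$. So Lemma~\ref{lem:sync} gives
\begin{equation}\label{eq:offset}
h'-h_k\in Z_j-\Lambda
\end{equation}
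for a computable finite set $Z_j$.

Next we bound $h'-h_k$ from below. By the last sentence of Lemma~\ref{lem:stairs}, steps from $G_j$ lead to a rising root. Hence $G_j$ contains a rising node, and its height is at least $h_k$. This node is the root of $(G_j\sigma)\cdot z$ for a word $z$ of length bounded computably in $j$. By (I2), $T\approx T'$ for a finite $T'$ with heights at most $h'$. Lemma~\ref{lem:sync}, applied to $(G_j\sigma)\cdot z\approx T'\cdot z$, yields $h_k\le h'+c_0|z|+c_1$. With \eqref{eq:offset}, this leaves finitely many values for $h'-h_k$ and proves the claim.

Consequently the results of Proposition~\ref{prop:reduce}, lowered by $h_k$, belong to a computable finite set $\mathcal Q$ independent of $H$.

\smallskip\noindent[\emph{4.}] (\emph{A smaller counterexample}.) Put $H=c_2+c_0(RK+|\mathcal Q|+2)$. All terms handled above, including those inside the reduction procedure, have heights at most $H+c_3$ for a computable $c_3\ge0$. Put $N=H+c_3+(M+1)c_0+c_1$. This meets the requirements made at the start.

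The heights $h_k$ with $k<r-RK$ take more than $|\mathcal Q|$ values. So two indices $k,l$ with $h_k<h_l$ give the same pair $(E,F)\in\mathcal Q$. Both $(E,F)$ raised by $h_k$ and $(E,F)$ raised by $h_l$ track $P$ along prefixes of the chosen witness. The second fact gives
\[ \sem E_{n^*-h_l}\ne\sem F_{n^*-h_l}. \]
But $n=n^*-(h_l-h_k)$ belongs to $[N,n^*)$, so the sides of $P$ have equal trees at $n$. The first fact then gives $\sem E_{n-h_k}=\sem F_{n-h_k}$. Since $n-h_k=n^*-h_l$, this is a contradiction. \qed
\end{proof}

\subsection{Equivalence as a Primitive Constraint}

We can now combine the two comparisons.

\begin{theorem}[Decidability of Equivalence]\label{thm:main}
Let $\D$ be $\U$ or $\W$. Let $f,g$ be entry functions of a $\QCFLP(\D,\R)$ generator program with rational factors, whose data expressions are polynomials with rational coefficients. One can compute a finite set $\Pi$ of polynomial equations over $\mathbb{Q}$ such that, for every real tuple $\bar a$,
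\[ f(\bar a)\text{ and }g(\bar a)\text{ are equivalent}\iff \bar a\text{ is a solution of }\Pi. \]
Hence it is decidable whether they are equivalent for all, or for some, solutions of a given finite set of polynomial equations and inequalities over $\mathbb{Q}$.
\end{theorem}
\begin{proof}
First we test the shapes. Theorem~\ref{thm:sen} does this at budget $\infty$. It also does it at any fixed $n\in\Lambda$: take a copy of each function for each of the finitely many non-negative budgets in $n-\Lambda$, and let a copy loop if it cannot pay its factor. By Proposition~\ref{prop:cutoff}, only finitely many $n$ need to be tested. If a test fails, output $\Pi=\{1=0\}$.

Otherwise, by Lemma~\ref{lem:sem}, it remains to compare values. We apply the usual chain of ideals \cite{MS04,BDSW17} to the iterative program built in Theorem~\ref{thm:transfer}, whose degenerate cases are trivial. For $P\in\mathcal O$, let $I_P^0\subseteq\mathbb{Q}[\bar Z_P]$ be generated by the entries of $\bar p_P-\bar q_P$. Let $I_P^{k+1}$ be generated by $I_P^k$ and all polynomials $\pi(\bar s_w)$ with $\pi\in I^k_{P_w}$. It suffices to let $\pi$ range over generators. The zeros of $I_P^k$ are the tuples from which no equation fails within $k$ successive calls.

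By Hilbert's basis theorem there is a $k$ with $I_P^{k+1}=I_P^k$ for all $P$, and Gr\"obner bases detect it. The ideals are constant from then on. Let $\Pi$ equate to zero the generators of $I^k_P$ for the initial pair $P$. The last assertion follows from the decidability of the theory of real closed fields. \qed
\end{proof}

\section{Limits of Decidability}\label{sec:limits}

A user might accept a transformation that changes certainty degrees only slightly, or only for the better. Neither property can be decided. We return to the multiplicative notation of $\U$. For a partial value $t$ of $f$, let $\cert(f,t)$ be the greatest $d$ such that $(f\to t)\sharp d$ is derivable. By the proof of Lemma~\ref{lem:sem}, it is the minimum of the certainties of the positions of $t$.

\begin{theorem}[Undecidable Variants]\label{thm:limits}
Consider generator programs over $\U$ without data and with factors $1$ and $1/2$, and entry functions $f,g$ with the same values. The following questions are undecidable:
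\begin{enumerate}
\item Is there a $\lambda$ with $1/\lambda\le\cert(f,t)/\cert(g,t)\le\lambda$ for all their partial values $t$?
\item Is $\cert(f,t)\le\cert(g,t)$ for all their partial values $t$?
\end{enumerate}
Moreover, equivalence becomes undecidable if one function may have two rules.
\end{theorem}
\begin{proof}
Let $\varphi_1,\varphi_2:I^*\to\{0,1\}^*$ be an instance of Post's correspondence problem. For a bit string $z=a_1\cdots a_l$, write $m_z(X,N)$ for $m_{a_1}(\cdots m_{a_l}(X,N)\cdots,N)$. For $e=1,2$ take the following rules, with factor $1$ and only lazy parameters:
\begin{align*}
t_e(Y,N)&\to \mathsf{first}\bigl((s_e(m_{\varphi_e(i)}(\mathit{end}(Y,N),N),N))_{i\in I}\bigr),\\
s_e(X,N)&\to \mathsf{next}\bigl((s_e(m_{\varphi_e(i)}(X,N),N))_{i\in I},\,X\bigr),\\
m_0(X,N)&\to \mathsf{bit}(X,\mathit{end}(N,N),N),\\
m_1(X,N)&\to \mathsf{bit}(\mathit{end}(N,N),X,N),\\
\mathit{end}(Y,N)&\to \mathsf{bit}(\mathit{end}(N,N),\mathit{end}(N,N),Y).
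\end{align*}
The trees of $t_1$ and $t_2$ differ only in the variables at their leaves. The path to a leaf, which we call a \emph{block}, chooses indices $i_1,\dots,i_k$ with $k\ge1$ and then a bit string $z$. In $t_e$ the leaf is $Y$ iff $z=\varphi_e(i_k\cdots i_1)$, and we then say that $t_e$ \emph{accepts} the block. The instance is solvable iff some block is accepted by both.

\smallskip\noindent[\emph{1.}] Add the rules
\[ f\to\mathsf{node}(g,\,t_1(\mathit{pay},f)),\qquad g\to\mathsf{node}(f,\,t_2(f,g)),\qquad \mathit{pay}\qto{1/2}g. \]
The trees of $f$ and $g$ are equal. The certainty of a position is $2^{-k}$, where $k$ counts the calls to $\mathit{pay}$ on the way. Follow the same path from $f$ and from $g$. While the two runs are at different functions:
\begin{itemize}
\item the first argument of $\mathsf{node}$ exchanges them at no cost;
\item a block accepted by neither test changes nothing;
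\item a block accepted by exactly one test merges them for good, with at most one payment.
\end{itemize}
So $\lambda=2$ works if the instance is unsolvable. A block accepted by both tests exchanges the runs, and only the one leaving $f$ pays. By alternating such a block with the free exchange, we make one run pay arbitrarily often while the other never pays.

\smallskip\noindent[\emph{2.}] Take instead $f\to t_2(\mathsf{stop},\mathit{pay})$, $g\to t_1(\mathit{pay},\mathsf{stop})$ and $\mathit{pay}\qto{1/2}\mathsf{stop}$. The inequality fails iff some block is accepted by both tests.

Finally, add to this second program the rules $h\to f$ and $h\to g$. Then $h$ and $g$ are equivalent iff the inequality of item 2 holds. \qed
\end{proof}

A related loss of decidability for an asymptotic notion of equivalence is known for deterministic one-counter automata on infinite words \cite{BGHH17}.

\section{Conclusions}\label{sec:concl}

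We have studied semantic equivalence in the scheme of \cite{CRR09} for generator programs. When values are compared, lazy arguments and nested recursion can be removed by one transformation that works for all constraint domains with total primitives. For polynomial arithmetic over the reals, with rational certainty degrees or weights, full qualified equivalence is expressed by a computable primitive constraint. Comparing certainty degrees approximately or in one direction is undecidable, and so is equivalence with one non-deterministic choice.

We have given no complexity bound, and none can be primitive recursive, because equivalence of polynomial automata is already Ackermann-hard \cite{BDSW17}. Two questions remain open. In a generator, data pass from a function to the calls it makes and are never returned, and we do not know whether Theorem~\ref{thm:main} survives when numerical results flow back. Also, Lemma~\ref{lem:sync} uses the Archimedean order of the reals. It would be interesting to know whether equivalence is decidable for every qualification domain expressible in $\R$.

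\end{document}
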